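\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{A short proof of the error estimates for mollified discretisation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function observed with noise at $n$ nodes can be reconstructed by a discretisation method of order $s_a$, followed or not by convolution with a kernel of order $s_r$. Hoffmann and Pouchol estimated the error of both procedures, and found that for $s_a>s_r$ there is a range of noise levels in which the usual bandwidth does worse than {\it not regularising}. We give a short and self-contained proof of their two theorems. Its only lemma comes from integrating the exponential series against the kernel, and yields the upper and the lower estimate together. Taylor expansions in fractional Sobolev spaces are not needed, nor is the construction of a worst-case function. The argument allows discontinuous kernels and kernels with unbounded support, and it shows that the loss due to regularising affects {\it every} nonzero function of the class.
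\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider an unknown real function $f$ on a smooth bounded domain $\Omega\subset\R^d$, observed at nodes $x_1,\ldots,x_n\in\overline\Omega$ through
\[(y_\sigma)_i=f(x_i)+\sigma\xi_i,\qquad i=1,\ldots,n,\]
where the $\xi_i$ are standardised independent errors and $\sigma\geq0$. A discretisation method, such as finite elements, attaches a basis function $\phi_i$ to each node and returns $\sum_i(y_\sigma)_i\phi_i$. In order to damp the noise, one may convolve this output with a kernel of width $\beta$. Denoting the convolution by $R_\beta$, with $R_0=\mathrm{Id}$, we obtain the estimators
\[\sum_{i=1}^n(y_\sigma)_i\,R_\beta\phi_i,\qquad\beta\geq0.\]
Two exponents govern their accuracy: the order $s_a$ of the discretisation and the order $s_r$ of the kernel.

Throughout, $u\lesssim v$ stands for $u\leq Cv$ with a constant $C$ that does not depend on $n$, $\sigma$, $\beta$, $i$ or $f$, and $u\sim v$ stands for $u\lesssim v\lesssim u$. The mesh size is $h\sim n^{-1/d}$.\\

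Averaging finite element approximations against a kernel goes back to~\cite{BS77,Tho77}, and {\it mollified basis functions} remain in use~\cite{FOC21}. For the best rates achievable by arbitrary estimators, we refer to~\cite{Tsy09}, and to~\cite{DNP25} for their dependence on $\sigma$. The behaviour of the particular estimators above in the presence of noise was determined by Hoffmann and Pouchol~\cite{HP24}, whose proof is the only one we know of. The aim of this note is to simplify it.

\subsection{Main results}

Let $\F$ be a ball of the Sobolev space $H_0^s(\Omega)$ and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. The error at a given function and the worst-case error are
\begin{equation}\label{error}
e_f(\beta,\sigma,n):=\mathbb E\bigg[\Big\|\sum_{i=1}^n(y_\sigma)_iR_\beta\phi_i-f\Big\|^2\bigg]^{1/2},\qquad
e(\beta,\sigma,n):=\sup_{f\in\F}e_f(\beta,\sigma,n),
\end{equation}
and the usual statistical bandwidth is
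\begin{equation}\label{rule}
\beta^\star\sim(\sigma^2/n)^{1/(2s_r+d)}.
\end{equation}
The two statements below are Theorems 1 and 2 of~\cite{HP24}. We prove them under the hypotheses of Section~\ref{framework}, all of which are implied by those made there.

\subsubsection*{A general estimate}

\begin{theorem}\label{general}
For all $\beta>0$, $\sigma\geq0$ and $n$,
\[e(\beta,\sigma,n)\lesssim\sigma\min(\beta^{-1}n^{-1/d},1)^{d/2}+n^{-s_a/d}+\beta^{s_r}.\]
Consequently,
\[\inf_{\beta>0}e(\beta,\sigma,n)\lesssim\min\big(\sigma,\,(\sigma^2/n)^{s_r/(2s_r+d)}\big)+n^{-s_a/d},\]
where the minimum equals $\sigma$ exactly when $\sigma\leq n^{-s_r/d}$.
\end{theorem}

\subsubsection*{Regularising via~\eqref{rule} versus not regularising}

Fix $\lambda\geq0$, take $\sigma\sim n^{-\lambda/d}$, and set
\[e_{\mathrm{reg}}(n):=e(\beta^\star,\sigma,n),\qquad e_{\mathrm{noreg}}(n):=e(0,\sigma,n),\qquad
\lambda_M:=s_a+\frac d2\Big(\frac{s_a}{s_r}-1\Big).\]

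\begin{theorem}\label{regimes}
If $s_a>s_r$, then
\[\begin{cases}
e_{\mathrm{reg}}(n)\sim n^{-\frac{2\lambda+d}{2s_r+d}\frac{s_r}{d}}\ \text{ and }\ e_{\mathrm{noreg}}(n)\sim n^{-\frac\lambda d}&\text{for }\lambda\leq s_a,\\[2mm]
e_{\mathrm{reg}}(n)\sim n^{-\frac{2\lambda+d}{2s_r+d}\frac{s_r}{d}}\ \text{ and }\ e_{\mathrm{noreg}}(n)\sim n^{-\frac{s_a}d}&\text{for }s_a<\lambda<\lambda_M,\\[2mm]
e_{\mathrm{reg}}(n)\lesssim n^{-\frac{s_a}d}\ \text{ and }\ e_{\mathrm{noreg}}(n)\sim n^{-\frac{s_a}d}&\text{for }\lambda\geq\lambda_M.
\end{cases}\]
\end{theorem}

\subsubsection*{The method of proof}

We study the difference quotient
\[D_\beta f:=\beta^{-s_r}(R_\beta f-f).\]
One formula for its Fourier transform, \eqref{symbol} below, shows that it is {\it bounded} and that it {\it has a nonzero limit} as $\beta\to0$ whenever $f\neq0$. The first property gives Theorem~\ref{general}, and the second gives the lower bound for $e_{\mathrm{reg}}$ in Theorem~\ref{regimes}.\\

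Let us compare this with~\cite{HP24}.
{\bf 1)} There, the upper bound for $R_\beta f-f$ (Appendix A) uses extension by zero in a fractional Sobolev space, Minkowski's integral inequality and the fractional Taylor estimate of~\cite[Theorem 1.2]{dTGV20}, which itself rests on real interpolation. Here we only expand the function $e^{-it}$.
{\bf 2)} The matching lower bound is obtained there by a second, separate computation on a cut-off monomial adapted to the kernel. It is then transferred to the error by expanding a square and estimating the cross term (Lemma 2). Here both steps are replaced by letting $\beta\to0$ in the formula already used for the upper bound.
{\bf 3)} Since any nonzero function will do, we also find that regularising via~\eqref{rule} loses at {\it each} nonzero $f\in\F$ when $s_r<\lambda<\lambda_M$, and we obtain the exact asymptotic constant, see Remark~\ref{individual}.
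{\bf 4)} We retain from~\cite{HP24} the bias--variance identity, the splitting of the bias and the use of Young's inequality.

Reading the bias of a kernel on its Fourier transform is a classical idea. It is Butzer's method for saturation problems~\cite{But60,BN71}, and in density estimation it appears in~\cite{Par62,WL63}; see also~\cite[Section 1.3]{Tsy09}. Our Lemma~\ref{quotient} is a saturation statement of this classical kind, which we prove in full. The point of this note is that it does all the work required for both theorems.

\subsection*{Organisation of the paper}

Section~\ref{framework} lists the hypotheses. Section~\ref{upper} contains the lemma and the proof of Theorem~\ref{general}, and Section~\ref{lower} that of Theorem~\ref{regimes}. The only tools are Plancherel's theorem, dominated convergence, and Young's inequality $\|u\ast v\|_{L^2}\leq\|u\|_{L^1}\|v\|_{L^2}$ on $\R^d$.

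\section{Mathematical framework}\label{framework}

We fix $d\geq1$, a real $s_a>0$, an integer $s_r\geq1$, a real $s\geq\max(s_a,s_r)$ with $s>d/2$, and $R>0$. The norm of $H^s(\Omega)$ is $\|\cdot\|_s$, the closure of $C_c^\infty(\Omega)$ in this space is $H_0^s(\Omega)$, and
\[\F:=\{f\in H_0^s(\Omega),\ \|f\|_s\leq R\}.\]
Functions on $\Omega$ are extended by zero, and $\widehat g(\omega):=\int_{\R^d}e^{-i\omega\cdot x}g(x)\,dx$. For a function on $\R^d$, the symbol $\|\cdot\|$ still denotes the $L^2$-norm over $\Omega$.

Any $f\in H_0^s(\Omega)$ is a limit of test functions for the norm $\|\cdot\|_{s_r}$. As $s_r$ is an integer, this norm is the same for a test function whether it is computed on $\Omega$ or on $\R^d$. Hence $f\in H^{s_r}(\R^d)$, its derivatives of order $s_r$ vanish almost everywhere outside $\Omega$, and by Plancherel's theorem
\begin{equation}\label{sobolev}
\int_{\R^d}|\omega|^{2s_r}|\widehat f(\omega)|^2\,d\omega\lesssim\|f\|_s^2.
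\end{equation}

\subsection{Statistical model and sampling}

Since $s>d/2$, the functions of $\F$ are continuous on $\overline\Omega$, and we write $E_nf:=(f(x_i))_{1\leq i\leq n}$. The data are $y_\sigma=E_nf+\sigma\xi$, where $\xi_1,\ldots,\xi_n$ are independent, with mean $0$ and variance $1$.

\subsection{Discretisation}

For $z\in\R^n$, let $P_nz:=\sum_iz_i\phi_i$. As in~\cite{HP24}, the discretisation method is described by two hypotheses. The first fixes the size of the basis functions,
\begin{equation}\label{Hphi}\tag{$H_\phi$}
\|\phi_i\|\sim h^{d/2},\qquad\|\phi_i\|_{L^1(\Omega)}\lesssim h^d,
\end{equation}
and the second says that the method has order exactly $s_a$,
\begin{equation}\label{Ha}\tag{$H_a$}
\sup_{f\in\F}\|P_nE_nf-f\|\sim h^{s_a}.
\end{equation}
Theorem~\ref{general} only uses the upper bounds in~\eqref{Hphi} and~\eqref{Ha}.

\subsection{Regularisation}

The kernel is a real function $K\in L^2(\R^d)$ with $\int(1+|u|^{s_r})|K(u)|\,du<\infty$. It has order $s_r$, meaning that its moments $m_\alpha:=\int u^\alpha K(u)\,du$ satisfy
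\begin{equation}\label{HK}\tag{$H_K$}
m_0=1,\qquad m_\alpha=0\ \text{ for }0<|\alpha|<s_r,\qquad m_\alpha\neq0\ \text{ for some }|\alpha|=s_r.
\end{equation}
In~\cite{HP24}, $K$ is in addition smooth and compactly supported. For $\beta>0$ we set $K_\beta:=\beta^{-d}K(\cdot/\beta)$ and $R_\beta g:=K_\beta\ast g$. By scaling, $\|K_\beta\|_{L^1(\R^d)}\sim1$ and $\|K_\beta\|_{L^2(\R^d)}\sim\beta^{-d/2}$.

\subsection{Reconstruction errors}

For $\beta\geq0$, the estimator minus $f$ equals $B_\beta f+\sigma\sum_i\xi_iR_\beta\phi_i$, where $B_\beta f:=R_\beta P_nE_nf-f$ is the bias. The random variables $1,\xi_1,\ldots,\xi_n$ are orthonormal, so that
\begin{equation}\label{biasvar}
e_f(\beta,\sigma,n)^2=\|B_\beta f\|^2+\sigma^2\sum_{i=1}^n\|R_\beta\phi_i\|^2.
\end{equation}

\section{Upper estimates}\label{upper}

\subsection{The smoothing bias}

Recall that $D_\beta f=\beta^{-s_r}(R_\beta f-f)$, and introduce the differential operator
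\[D:=(-1)^{s_r}\sum_{|\alpha|=s_r}\frac{m_\alpha}{\alpha!}\,\partial^\alpha.\]

\begin{lemma}\label{quotient}
Let $f\in H_0^s(\Omega)$. Then $\|D_\beta f\|\lesssim\|f\|_s$ for all $\beta>0$, and $\|D_\beta f-Df\|\to0$ as $\beta\to0$. Moreover, $\|Df\|>0$ unless $f=0$.
\end{lemma}

\begin{proof}
Write
\[e^{-it}=\sum_{k=0}^{s_r-1}\frac{(-it)^k}{k!}+t^{s_r}\theta(t),\qquad\theta(0)=\frac{(-i)^{s_r}}{s_r!}.\]
The function $\theta$ is continuous on $\R$ and tends to $0$ at infinity, so it is bounded. Take $t=\beta\,\omega\cdot u$ and integrate against $K(u)\,du$. The left-hand side becomes $\widehat{K_\beta}(\omega)$ and, by~\eqref{HK}, the sum becomes $1$. Therefore
\begin{equation}\label{symbol}
\widehat{D_\beta f}=q_\beta\widehat f,\qquad q_\beta(\omega):=\int_{\R^d}(\omega\cdot u)^{s_r}\,\theta(\beta\,\omega\cdot u)\,K(u)\,du.
\end{equation}
Since $|q_\beta(\omega)|\lesssim|\omega|^{s_r}$, the first claim follows from~\eqref{sobolev}.

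As $\beta\to0$, dominated convergence gives
\[q_\beta(\omega)\longrightarrow q_0(\omega)=(-i)^{s_r}\sum_{|\alpha|=s_r}\frac{m_\alpha}{\alpha!}\,\omega^\alpha,\]
and then, with the majorant provided by~\eqref{sobolev}, $q_\beta\widehat f\to q_0\widehat f=\widehat{Df}$ in $L^2(\R^d)$. This is the second claim.

By~\eqref{HK}, $q_0$ is a nonzero polynomial, so $q_0\neq0$ almost everywhere. If $f\neq0$, it follows that $Df\neq0$ in $L^2(\R^d)$. As $Df$ vanishes outside $\Omega$, we get $\|Df\|>0$.
\end{proof}

\subsection{The reconstruction error}

\begin{proof}[Proof of Theorem~\ref{general}]
Let $f\in\F$ and $\beta>0$. Young's inequality and~\eqref{Ha} give
\begin{equation}\label{bias}
\|B_\beta f-\beta^{s_r}D_\beta f\|=\|K_\beta\ast(P_nE_nf-f)\|\lesssim h^{s_a}.
\end{equation}
The same inequality, with either factor placed in $L^1$, and~\eqref{Hphi} give
\begin{equation}\label{variance}
\sum_{i=1}^n\|K_\beta\ast\phi_i\|^2\lesssim n\min(\beta^{-d}h^{2d},h^d)\sim\min(h/\beta,1)^d.
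\end{equation}
We insert these bounds in~\eqref{biasvar}. Since $\|D_\beta f\|\lesssim1$ by Lemma~\ref{quotient}, we find
\[e(\beta,\sigma,n)\lesssim\sigma\min(h/\beta,1)^{d/2}+h^{s_a}+\beta^{s_r},\]
which is the first assertion.

Letting $\beta\to0$ shows that $\inf_{\beta>0}e\lesssim\sigma+h^{s_a}$. For $\sigma>0$, the rule~\eqref{rule} means that $\sigma(h/\beta^\star)^{d/2}\sim(\beta^\star)^{s_r}$, so that we also have
\begin{equation}\label{atrule}
e(\beta^\star,\sigma,n)\lesssim(\beta^\star)^{s_r}+h^{s_a}\sim(\sigma^2/n)^{s_r/(2s_r+d)}+h^{s_a}.
\end{equation}
These two bounds prove the second assertion. Finally, raising to the power $2s_r+d$ shows that $\sigma\leq(\sigma^2/n)^{s_r/(2s_r+d)}$ is equivalent to $\sigma^d\leq n^{-s_r}$.
\end{proof}

\section{Regularisation versus no regularisation}\label{lower}

We now take $\sigma\sim h^\lambda$ with $\lambda\geq0$. Then
\[(\beta^\star)^{s_r}\sim h^\gamma,\qquad\text{where}\quad\gamma:=\frac{2\lambda+d}{2s_r+d}\,s_r=s_a+\frac{2s_r}{2s_r+d}(\lambda-\lambda_M).\]
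In particular $\gamma>0$, and $\gamma<s_a$ if and only if $\lambda<\lambda_M$.

\subsection{Estimates from above and below}

\begin{proposition}\label{rates}
Whatever the relative position of $s_a$ and $s_r$,
\[e_{\mathrm{noreg}}(n)\sim h^{\min(\lambda,s_a)}\qquad\text{and}\qquad e_{\mathrm{reg}}(n)\lesssim h^{\min(\gamma,s_a)}.\]
If $\lambda<\lambda_M$, then $e_{\mathrm{reg}}(n)\sim h^\gamma$.
\end{proposition}

\begin{proof}
For $\beta=0$, the identity~\eqref{biasvar} together with~\eqref{Ha} and~\eqref{Hphi} gives $e_{\mathrm{noreg}}(n)^2\sim h^{2s_a}+\sigma^2$. The upper bound for $e_{\mathrm{reg}}(n)$ is~\eqref{atrule}.

Let $\lambda<\lambda_M$ and fix any nonzero $f\in\F$. As $n\to\infty$, we have $\beta^\star\to0$ and $h^{s_a}/(\beta^\star)^{s_r}\to0$. Dividing~\eqref{bias} by $(\beta^\star)^{s_r}$ and applying Lemma~\ref{quotient}, we obtain
\begin{equation}\label{limit}
\frac{e_{\mathrm{reg}}(n)}{(\beta^\star)^{s_r}}\geq\frac{\|B_{\beta^\star}f\|}{(\beta^\star)^{s_r}}\longrightarrow\|Df\|>0.
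\end{equation}
Hence $e_{\mathrm{reg}}(n)\gtrsim h^\gamma$ for $n$ large. The finitely many remaining values of $n$ only affect the constant: for each of them, a nonzero $g\in\F$ vanishing at the nodes satisfies $B_\beta g=-g$ for all $\beta$, so that $e_{\mathrm{reg}}(n)\geq\|g\|>0$.
\end{proof}

\subsection{The case when $s_a\leq s_r$}

The exponent $\gamma$ is the average of $\lambda$ and $s_r$ with weights $2s_r$ and $d$. If $s_a\leq s_r$, it is thus at least $\min(\lambda,s_a)$, and Proposition~\ref{rates} gives $e_{\mathrm{reg}}(n)\lesssim e_{\mathrm{noreg}}(n)$ for every $\lambda$, as was found in~\cite{HP24}.

\subsection{The case when $s_a>s_r$}

\begin{proof}[Proof of Theorem~\ref{regimes}]
Here $s_a<\lambda_M$. The three lines of the theorem are Proposition~\ref{rates} on the ranges $\lambda\leq s_a$, $s_a<\lambda<\lambda_M$ and $\lambda\geq\lambda_M$, with $h\sim n^{-1/d}$.
\end{proof}

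\begin{remark}\label{individual}
Let $s_r<\lambda<\lambda_M$, so that $\gamma<\min(\lambda,s_a)$. By~\eqref{variance}, the variance term in~\eqref{biasvar} is $O(\sigma^2)=o(h^{2\gamma})$. The limit in~\eqref{limit} therefore shows that, for {\it every} nonzero $f\in\F$,
\[\frac{e_f(\beta^\star,\sigma,n)}{(\beta^\star)^{s_r}}\longrightarrow\|Df\|>0,\qquad\text{whereas}\qquad
\frac{e_f(0,\sigma,n)}{(\beta^\star)^{s_r}}\lesssim h^{\min(\lambda,s_a)-\gamma}\longrightarrow0.\]
In this range, the advantage of {\it not regularising} is thus not confined to the worst case.
\end{remark}

\begin{remark}
Proposition 3 of~\cite{HP24} also states a lower bound for $e_{\mathrm{reg}}$ at the endpoint $\lambda=\lambda_M$. That bound is not part of Theorem~\ref{regimes}, and we do not claim it: there $(\beta^\star)^{s_r}\sim h^{s_a}$, and~\eqref{bias} does not rule out a cancellation between the smoothing and discretisation biases.
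\end{remark}

\end{document}
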